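\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[margin=2.7cm]{geometry}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\R}{\mathbb R}
\newcommand{\Ball}{\mathbb B}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bu}{\mathbf u}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dom}{dom}
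\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Id}{Id}

\title{Nearly tight bounds on the proximal rounds of deterministic distributed min-max algorithms under local Lipschitz smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study distributed min-max problems whose smooth terms are convex-concave only on the domains of the nonsmooth terms. A recent linesearch method for such problems spends one round of proximal evaluations per trial, and the constant in its $\cO(1/N)$ rate depends on a local Lipschitz modulus. We ask how far this dependence can be removed when only proximal rounds are counted. Suppose that the domains lie between known concentric balls of radii $R/\kappa$ and $R$, and that the gradients are bounded by $G$ on them. For $\kappa$ above an absolute constant, and in dimension large compared with the number of oracle calls, we prove that every deterministic algorithm has worst-case gap $\Omega(GR\min\{N^{-1/2},\kappa^{3/4}/N\})$ after $N$ rounds. For each fixed number of agents, we attain this bound up to logarithmic factors with a distributed algorithm that knows $G$, $R$ and $\kappa$. Since $\kappa^{1/2}/N$ is attainable in convex minimisation, min-max problems are polynomially harder in this model.
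\end{abstract}

\paragraph{Keywords} min-max problems, distributed optimisation, oracle complexity, lower bounds, proximity operator, Douglas--Rachford splitting
\paragraph{MSC2020} 90C47, 90C60, 68Q25, 68W15, 47H05

\section{Introduction}

This note concerns the number of proximal steps that a network of $n$ agents needs in order to solve the following problem.

\begin{problem}\label{problem}
For $i\in\{1,\dots,n\}$, let $f_i\colon\R^p\to(-\infty,+\infty]$ and $g_i\colon\R^q\to(-\infty,+\infty]$ be proper, lower semicontinuous and convex, and put $Z_i:=\dom f_i\times\dom g_i$. Let $\phi_i\colon\R^p\times\R^q\to\R$ be differentiable and convex-concave on $Z_i$, with $\nabla\phi_i$ locally Lipschitz continuous on the closure of $Z_i$. Find a saddle point of
\[
\min_{x\in\R^p}\max_{y\in\R^q}\ \sum_{i=1}^n\bigl(f_i(x)+\phi_i(x,y)-g_i(y)\bigr).
\]
\end{problem}

Atenas, Dao, Tam and Torregrosa-Bel\'en~\cite{ADTT} solve Problem~\ref{problem} by a distributed proximal-reflected-gradient method with linesearch (DPRGL), which builds on~\cite{MT20,MT23}. They assume convexity-concavity only on $Z_i$. Their robust regression model needs this generality, because a weighted sum of convex losses can lose convexity once a weight is negative. Their linesearch is designed so that a rejected trial needs no dual update and no exchange of vectors. Each trial does, however, evaluate the proximity operators of all $f_i$ and $g_i$. Moreover, the constant in their $\cO(1/N)$ ergodic rate~\cite[Section~5.2]{ADTT} grows with a local Lipschitz modulus. It is therefore natural to ask whether the proximal steps can also be shielded from this modulus, so that a large modulus is paid for in gradient evaluations alone.

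Existing results do not settle this. Linesearches that converge beyond Lipschitz continuity are studied in~\cite{ABGR,MR}. Communication sliding~\cite{LLZ} needs $\cO(1/\eps)$ communication rounds for nonsmooth minimisation, but it takes $\cO(1/\eps^2)$ local projected steps. The lower bounds of~\cite{NY,OX} count gradients or matrix-vector products, so they say nothing when these are free. The closest work is that of Thekumparampil, Jain, Netrapalli and Oh~\cite{TJNO}, who minimise a Lipschitz convex function with $\cO(1/\eps)$ projections instead of $\cO(1/\eps^2)$. Their method needs the function to be convex and accessible outside the feasible set, which Problem~\ref{problem} does not grant. It also relies on Nesterov acceleration, which is not available for saddle functions.

In this work, we answer the question for deterministic algorithms, up to logarithmic factors. Assume that each $Z_i$ lies between the balls of radii $R/\kappa$ and $R$ about the origin, and that $\|\nabla\phi_i\|\leq G$ on $Z_i$. Let $n$ be fixed and $\kappa\in[2^{30},+\infty]$. We show that the best gap that can be guaranteed after $N$ proximal rounds, uniformly in the dimension and in the Lipschitz moduli, has order
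\begin{equation}\label{eq:rate}
GR\,\min\Bigl\{\frac1{\sqrt N},\ \frac{\kappa^{3/4}}{N}\Bigr\}.
\end{equation}
The lower bound (Theorem~\ref{th:lower}) allows unlimited communication and any dimension-independent number of gradient evaluations. It holds for the gap at a saddle point, which is the quantity estimated in~\cite{ADTT}. Without an interior ball, therefore, the modulus cannot be removed from the $\cO(1/N)$ rate. With such a ball it can be traded for the factor $\kappa^{3/4}$ and logarithms (Theorem~\ref{th:upper}), and for no smaller power of $\kappa$. For convex minimisation, the idea of~\cite{TJNO} gives the factor $\kappa^{1/2}$ (Remark~\ref{rem:compare}). Hence no minimisation problem can yield our lower bound.

The lower bound uses a resisting oracle~\cite{NY} and a chain whose links alternate between two oracles, as in~\cite{AS,WS}. Its new ingredient is the saddle function, which we define as the value of an auxiliary game. The algorithm combines the Halpern and Douglas--Rachford iterations. It uses the fact that anchored proximal point iterates are well predicted by extrapolation, an idea from recent higher-order methods for variational inequalities~\cite{ZWZ}; see also~\cite{ZCP}. Working inside small balls is in the spirit of~\cite{CJJ}, and contracting towards an interior point is a standard device~\cite{FKM}.

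Section~\ref{sec:notation} fixes notation and the oracle model. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:splitting} develops a splitting method that evaluates one operator only near the domain of the other, and Section~\ref{sec:distributed} applies it to Problem~\ref{problem}. Section~\ref{sec:conclusion} lists what remains open.

\section{Notation and definitions}\label{sec:notation}

All spaces are Euclidean, $\Ball(c,r)$ is a closed ball, and $[t]_+:=\max\{t,0\}$. From now on, constants hidden by $\cO(\cdot)$ are absolute.

For a maximally monotone operator $\cA$ and $\beta>0$, the \emph{resolvent} is $J_{\beta\cA}:=(\Id+\beta\cA)^{-1}$ and the \emph{Yosida approximation} is $\cA_\beta:=(\Id-J_{\beta\cA})/\beta$. We use the following facts~\cite[Chapter~23]{BC}. The operator $\cA_\beta$ is $\beta$-cocoercive, $\cA_\beta x\in\cA(J_{\beta\cA}x)$, and $(\cA_\beta)_\gamma=\cA_{\beta+\gamma}$. The norm $\|\cA_\beta x\|$ is nonincreasing in $\beta$, and is at most $\|a\|$ for every $a\in\cA x$. By the Debrunner--Flor theorem applied to the inverse, a monotone operator with range in a closed ball has a maximally monotone extension with range in that ball. Such an extension has full domain~\cite[Chapter~21]{BC}.

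For $\bz=(\bx,\by)=(x_i,y_i)_{i=1}^n$, let $f(\bx):=\sum_if_i(x_i)$, $g(\by):=\sum_ig_i(y_i)$ and $\phi(\bx,\by):=\sum_i\phi_i(x_i,y_i)$. Put
\[
h(\bz):=f(\bx)+g(\by),\qquad \Phi(\bx,\by):=f(\bx)+\phi(\bx,\by)-g(\by),\qquad B:=(\nabla_\bx\phi,-\nabla_\by\phi).
\]
Let $K$ be a linear operator with $\|K\|\leq1$ whose kernel is the consensus subspace. If $K$ is formed from scaled incidence matrices of the network, products with $K$ and $K^*$ are exchanges between neighbours. The \emph{consensus-penalised gap} of~\cite{ADTT} is
\[
\cG(\bz;\tilde\bz,\tilde\bu):=\Phi(\bx,\tilde\by)-\Phi(\tilde\bx,\by)+\langle K\bz,\tilde\bu\rangle,\qquad\tilde\bz=(\tilde\bx,\tilde\by)\in\ker K\cap\dom h,
\]
with value $+\infty$ when $\bz\notin\dom h$.

\begin{definition}[Problem class]
For $G,R>0$ and $\kappa\in[1,+\infty]$, the class $\mathfrak P(G,R,\kappa)$ consists of the instances of Problem~\ref{problem} such that, for all $i$,
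\[
\Ball(0,R/\kappa)\subseteq Z_i\subseteq\Ball(0,R)\qquad\text{and}\qquad\|\nabla\phi_i\|\leq G\ \text{ on }Z_i.
\]
For such an instance we set
\[
\Gap(\bz):=\tfrac1n\sup\bigl\{\cG(\bz;\tilde\bz,\tilde\bu):\tilde\bz\in\ker K\cap\dom h,\ \|\tilde\bu\|\leq\sqrt n\,G\bigr\}.
\]
\end{definition}

For $n=1$ this is the usual duality gap. Larger multipliers $\tilde\bu$ are covered by enlarging $G$.

\begin{definition}[Oracle model]
A \emph{proximal round} is a finite batch of evaluations of proximity operators of positive multiples of the $f_i$ and $g_i$, with all arguments chosen before the round. An \emph{$(N,Q)$-algorithm} is a deterministic procedure that performs at most $N$ proximal rounds, may evaluate $\phi_i$ and $\nabla\phi_i$ adaptively at arbitrary points, makes at most $Q$ evaluations in total, and outputs a point $\bz$. All other computation and communication is unrestricted.
\end{definition}

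One linesearch trial of DPRGL is one proximal round.

\section{A lower bound on the number of proximal rounds}\label{sec:lower}

\subsection{Construction of the saddle function}

Let $k\geq1$ be a power of two, let $m\geq1$ be an integer, and set
\[
\zeta:=2^{-12},\qquad\delta:=\zeta/k,\qquad\omega:=\delta^2/4,\qquad M:=k^2m,\qquad T:=kM.
\]
We write points of $E:=\R\times\R^T\times\R^T$ as $x=(t,a,b)$. An index $\nu\in\{1,\dots,T\}$ is identified, in lexicographic order, with a pair $(j,l)$ of a \emph{block} $j\in\{1,\dots,k\}$ and a position $l\in\{1,\dots,M\}$. Define
\[
\tau(x):=\sqrt m\,t,\qquad s(x):=b-a,\qquad\mu_j(x):=\max\{|a_{j',l}|:j'>j,\ 1\leq l\leq M\},
\]
with $\mu_k:=0$, and
\[
\begin{gathered}
\cC:=\{x:\sqrt m\|s\|\leq\omega\tau\},\qquad\cC_1:=\{x:\sqrt m\|s\|\leq\omega(\tau-1)\},\\
E_\nu:=\{x:a_{\nu'}=0\text{ for }\nu'>\nu,\ b_{\nu'}=0\text{ for }\nu'\geq\nu\}.
\end{gathered}
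\]
The feasible set will be cut out by $\cC_1$. After $\nu-1$ projections, the algorithm will be confined to $E_\nu$.

For a \emph{force} $F\in\{\delta,2\delta,4\delta,\dots,1\}$, let $\varrho_F:=1-F^2/m$. With $r_l:=l\delta^2/m\leq\zeta^2$, define the affine functions
\[
P_{j,l,F}(x):=F(1-6j\delta-a_{j,l})-r_lF^2,\qquad
\Omega_{j,l,F}(x):=F\sum_{l'<l}\varrho_F^{\,l-l'}s_{j,l'}+\omega(4-\tau).
\]
With the convention $0^0=1$, we have
\begin{equation}\label{eq:geom}
F^2\sum_{i\geq0}\varrho_F^{2i}\leq\frac{F^2}{1-\varrho_F}=m.
\end{equation}
Hence $\|\nabla\Omega_{j,l,F}\|\leq\sqrt{(2+\omega^2)m}\leq\frac32\sqrt m$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:bonus}
\omega(4-2\tau(x))\leq\Omega_{j,l,F}(x)\leq4\omega=\delta^2\qquad\text{for }x\in\cC.
\end{equation}

An \emph{atom} is either a triple $(l,F,\chi)$ with $\chi\in\{0,1\}$, or the \emph{idle} atom, for which $F$, $\chi$ and $P$ are zero. A \emph{strategy} $\pi$ consists of a number $F_0\geq0$ and probability distributions $\pi_1,\dots,\pi_k$ on the atoms such that
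\[
\sigma:=\sum_{j=0}^kF_j\leq1,\qquad\text{where }F_j:=\mathbb E_{\pi_j}[F]\text{ for }j\geq1.
\]
The strategies form a polytope. We put $\chi_j:=\mathbb E_{\pi_j}[\chi]$, and mark with a prime the quantities of a second strategy $\pi'$. Define
\begin{align}
\cP(\pi;x,y)&:=F_0(2\tau(x)-3)-\frac{\sigma^2}2+\sum_{j=1}^k\mathbb E_{\pi_j}\bigl[P_{j,l,F}(x)+\chi\,\Omega_{j,l,F}(x)\bigr]\notag\\
&\qquad+\sum_{j=1}^k\Bigl(\delta(1-\chi_j)\mu_j(x)-2\delta\bigl[\mu_j(y)-\delta(1-\chi_j)\bigr]_+\Bigr),\label{eq:release}\\
\cL(\pi,\pi';x,y)&:=\cP(\pi;x,y)-\cP(\pi';y,x)-\sum_{j,j'=0}^k\sgn(j-j')F_jF'_{j'}.\label{eq:L}
\end{align}
The function $\cL$ is continuous, jointly concave in $(\pi,y)$ and jointly convex in $(\pi',x)$. It changes sign when $(\pi,x)$ and $(\pi',y)$ are exchanged. By the minimax theorem,
\[
\psi(x,y):=\max_\pi\min_{\pi'}\cL(\pi,\pi';x,y)=\min_{\pi'}\max_\pi\cL(\pi,\pi';x,y)
\]
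is a finite convex-concave function on $E\times E$, and $\psi(x,y)=-\psi(y,x)$. We call a saddle point $(\pi,\pi')$ of this game an \emph{equilibrium} at $(x,y)$.

The three kinds of terms have separate roles. The skew coupling in~\eqref{eq:L} lets an unfinished block hide all later blocks (Lemma~\ref{l:block}), so the offsets $r_l$ can restart in every block. Inside a block, $\Omega$ hides the next coordinate until a projection is made (Lemma~\ref{l:hide}). The sum~\eqref{eq:release} switches $\Omega$ off in all but two blocks, which keeps the gradient small (Lemma~\ref{l:lip}).

\subsection{Analysis of the equilibria}

Let $x,y\in\cC$ and let $(\pi,\pi')$ be an equilibrium at $(x,y)$. The partial derivative with respect to $F_j$ of $-\sigma^2/2-\sum_{j,j'}\sgn(j-j')F_jF'_{j'}$ is
\begin{equation}\label{eq:v}
v_j:=-\sigma-\sigma'+F_j'+2\sum_{j'>j}F'_{j'},\qquad0\leq j\leq k.
\end{equation}
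For $j\geq1$, put $V_j:=1-6j\delta+v_j$. The \emph{score} of the atom $(l,F,\chi)$ in block $j$ is
\[
u_j(l,F):=F\bigl(V_j-a_{j,l}(x)\bigr)-r_lF^2.
\]
The idle atom has score $0$, and $u_j^*$ denotes the largest score in block $j$. An atom is \emph{used} in block $j$ if $\pi_j$ gives it positive mass.

Move a small mass from a used atom to an atom with $\chi=0$. This does not decrease the sum~\eqref{eq:release}. By~\eqref{eq:bonus}, the first-order gain in $\cL$ per unit mass is at least the difference of the scores minus $\delta^2$. The move is admissible if the target is idle or if $\sigma<1$, and in the latter case $F_0$ may also be increased. Since $\pi$ is a best response, we obtain:
\begin{enumerate}[label=(E\arabic*)]
\item\label{E1} every used atom has score at least $-\delta^2$;
\item\label{E2} if $\sigma<1$, every atom used in block $j$ has score at least $u_j^*-\delta^2$;
\item\label{E3} if $\sigma<1$, then $2\tau(x)-3+v_0\leq0$.
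\end{enumerate}
The same statements hold for $\pi'$ and $y$, with $v'_j$ and $V_j'$ defined symmetrically.

\begin{lemma}\label{l:block}
Let $j\in\{1,\dots,k\}$. Suppose that each of $x,y\in\cC$ satisfies $\mu_j\leq\delta$, and also satisfies $\tau>2$ or $\min_la_{j,l}\leq\delta$. Then $F_{j'}=F'_{j'}=0$ for all $j'>j$, in every equilibrium at $(x,y)$.
\end{lemma}

\begin{proof}
Otherwise, let $J>j$ be the last block with $F_J+F_J'>0$. By symmetry we may assume that $F_J\geq F'_J$. Then $\pi_J$ uses an atom with $F\geq\delta$, and~\ref{E1} gives $F(V_J+\delta)\geq-\delta^2$. Hence $V_J\geq-2\delta$, and in particular $v_J>-1$. Since
\[
v_J=-\sigma-\sigma'+F_J'\leq-\max\{\sigma,\sigma'\},
\]
we have $\sigma,\sigma'<1$. Furthermore, \eqref{eq:v} and $F_J\geq F_J'$ give
\[
v_{j'}\geq v_J+F'_{j'}\qquad\text{and}\qquad v'_{j'}\geq v_J+F_{j'}\qquad\text{for }j'<J.
\]
For $j'=0$, this and~\ref{E3} show that $\tau(x),\tau(y)<2$. For $j'=j$, we get
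\begin{equation}\label{eq:V}
V_j\geq4\delta+F_j',\qquad V_j'\geq4\delta+F_j.
\end{equation}

As $\tau(x)<2$, there is an $l_0$ with $a_{j,l_0}(x)\leq\delta$. Then $u_j^*\geq u_j(l_0,\delta)\geq3\delta^2-\zeta^2\delta^2>\delta^2$, so by~\ref{E2} the idle atom is not used in block $j$. Let $(l,F,\chi)$ be used in block $j$ with $F<1$. Then $2F$ is also a force, and~\ref{E2} yields
\[
u_j^*\geq u_j(l,2F)=2u_j(l,F)-2r_lF^2\geq2u_j^*-2\delta^2-2\zeta^2F^2.
\]
It follows that
\[
2F(V_j-\delta)-4\zeta^2F^2\leq u_j(l_0,2F)\leq u_j^*\leq2\delta^2+2\zeta^2F^2,
\]
and so $V_j\leq\delta+\delta^2/F+3\zeta^2F\leq2\delta+F$. Thus every atom used in block $j$ has $F\geq\min\{1,V_j-2\delta\}$. Since $F_j\leq\sigma<1$, averaging and~\eqref{eq:V} give $F_j\geq V_j-2\delta>F_j'$. The same argument for $\pi'$ gives $F_j'>F_j$, a contradiction.
\end{proof}

\begin{lemma}\label{l:hide}
If $x,y\in\cC\cap E_\nu$ and $w\in E_\nu^\perp$, then $\psi(x,y+w)\leq\psi(x,y)\leq\psi(x+w,y)$.
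\end{lemma}

\begin{proof}
By antisymmetry, it suffices to prove the second inequality. Write $\nu=(j,l)$ and fix an equilibrium $(\pi,\pi')$ at $(x,y)$. A point of $\cC\cap E_\nu$ has $\mu_j=0$ and $s_{j,l}=-a_{j,l}$. If also $\tau\leq2$, then $|a_{j,l}|\leq2\omega\leq\delta$. By Lemma~\ref{l:block}, both strategies are therefore idle in the blocks after $j$.

Suppose that $\pi_j$ uses an atom $(l',F,\chi)$ with $l'>l$. Since $a_{j,l'}=0$, \ref{E1} gives $V_j\geq-\delta$, so $v_j>-1$. By~\eqref{eq:v}, $v_j\leq-\sigma\leq v_0$. Hence $\sigma<1$, and~\ref{E3} gives $\tau(x)<2$. In particular, $\Omega_{j,l',F}(x)\geq0$ by~\eqref{eq:bonus}. Let $\Sigma:=\sum_{l''\leq l}\varrho_F^{\,l-l''}s_{j,l''}(x)$. By~\eqref{eq:geom}, $F|\Sigma|\leq\sqrt m\|s(x)\|\leq2\omega$. Using $x\in E_\nu$ and $1-\varrho_F^{\,l'-l}\leq(l'-l)F^2/m$, we find
\begin{align*}
(P_{j,l',F}+\Omega_{j,l',F})(x)-(P_{j,l,F}+\Omega_{j,l,F})(x)
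&=(\varrho_F^{\,l'-l}-1)F\Sigma-(l'-l)\frac{\delta^2F^2}m\\
&\leq(l'-l)\frac{F^2}m(2\omega-\delta^2)<0.
\end{align*}
Move the mass of $(l',F,\chi)$ to $(l,F,1)$. This changes neither $F_j$ nor the sum~\eqref{eq:release}, because $\mu_j(x)=\mu_j(y)=0$. It therefore increases $\cL$ strictly, a contradiction.

So $\pi$ uses only idle atoms and atoms with index at most $\nu$. Their functions $P$ and $\Omega$ take the same values at $x$ and $x+w$, and so does $\tau$. Moreover, $\mu_{j'}(x+w)\geq\mu_{j'}(x)$ for all $j'$, and $\cL$ is nondecreasing in each $\mu_{j'}(x)$. Consequently,
\[
\psi(x+w,y)\geq\min_{\pi''}\cL(\pi,\pi'';x+w,y)\geq\min_{\pi''}\cL(\pi,\pi'';x,y)=\psi(x,y).\qedhere
\]
\end{proof}

\begin{lemma}\label{l:lip}
For every $y\in\cC$, the function $\psi(\cdot,y)$ is $6\sqrt m$-Lipschitz on $\cC$.
\end{lemma}

\begin{proof}
Fix $x\in\cC$ and an equilibrium $(\pi,\pi')$ at $(x,y)$. Let $j^*\geq1$ be the first index with $\mu_{j^*}(x)\leq\delta$ and $\mu_{j^*}(y)\leq\delta$. In a block $j<j^*$, consider moving mass from $(l,F,1)$ to $(l,F,0)$. By~\eqref{eq:bonus}, this loses at most $\delta^2$ per unit mass. In~\eqref{eq:release} it gains more than $\delta^2$ if $\mu_j(x)>\delta$, and at least $2\delta^2$ if $\mu_j(y)>\delta$. Hence $\chi_j=0$ for $j<j^*$. If $j^*<k$, then Lemma~\ref{l:block} applies to block $j^*+1$, so $\chi_j=0$ for $j>j^*+1$. In all cases $\sum_j\chi_j\leq2$.

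For this $\pi$ and every $\pi''$, the function $\cL(\pi,\pi'';\cdot,y)$ thus has Lipschitz constant at most
\[
2\sqrt m\,F_0+\sum_{j\geq1}F_j+\tfrac32\sqrt m\sum_{j\geq1}\chi_j+3k\delta\leq6\sqrt m.
\]
Therefore $\psi(x',y)\geq\min_{\pi''}\cL(\pi,\pi'';x',y)\geq\psi(x,y)-6\sqrt m\|x'-x\|$ for all $x'$. As $x\in\cC$ was arbitrary, the claim follows.
\end{proof}

To estimate the gap, we define
\[
d(x):=\max\Bigl\{0,\ 2\tau(x)-3,\ \max_\nu(1-a_\nu)\Bigr\},\qquad\mu(x):=\delta\sum_{j=1}^k\mu_j(x).
\]

\begin{lemma}\label{l:value}
For all $x,y\in\cC$ and $\sigma\in[0,1]$,
\[
\psi(x,y)\geq\sigma d(x)-\tfrac12\sigma^2-\tfrac12(\sigma+d(y))^2+\mu(x)-3\mu(y)-8\zeta.
\]
\end{lemma}

\begin{proof}
If $d(x)=0$, the right-hand side is largest at $\sigma=0$. In this case we take $\sigma=0$ and let $\pi$ be idle. If $d(x)=2\tau(x)-3>0$, let $\pi$ have $F_0=\sigma$ and be idle otherwise. In the remaining case $d(x)=1-a_{j,l}$ for some $(j,l)$. Then let $\pi$ have $F_0=0$, put mass $\sigma$ on $(l,1,0)$ in block $j$, and be idle otherwise. Since $6j\delta+r_l\leq7\zeta$, in each case
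\[
\cP(\pi;x,y)\geq\sigma d(x)-\tfrac12\sigma^2+\mu(x)-2\mu(y)-7\zeta.
\]
By~\eqref{eq:bonus} and $k\delta^2\leq\zeta$, every $\pi'$ satisfies $\cP(\pi';y,x)\leq\sigma'd(y)-\frac12\sigma'^2+\mu(y)+\zeta$. The double sum in~\eqref{eq:L} is at most $\sigma\sigma'$. Minimising over $\sigma'$ completes the proof.
\end{proof}

\subsection{Smoothing and the resisting oracle}

Let $\eta:=\omega/(18m)$ and consider the saddle envelope
\begin{equation}\label{eq:envelope}
\hat\psi(x,y):=\min_{x'}\max_{y'}\ \psi(x',y')+\frac{\|x'-x\|^2-\|y'-y\|^2}{2\eta}.
\end{equation}
For any finite convex-concave $\psi$, the operator $\cM:=\partial_x\psi\times\partial_y(-\psi)$ is maximally monotone~\cite{Roc}, and the saddle point in~\eqref{eq:envelope} is $J_{\eta\cM}(x,y)$. The envelope is convex-concave and differentiable, with $(\nabla_x\hat\psi,-\nabla_y\hat\psi)=\cM_\eta$~\cite{AW}. In particular, $\nabla\hat\psi$ is Lipschitz continuous. In our case $\hat\psi$ is also antisymmetric.

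\begin{proposition}\label{p:smooth}
Let $x,y\in\cC_1$. Then $\|\nabla\hat\psi(x,y)\|\leq9\sqrt m$ and $|\hat\psi(x,y)-\psi(x,y)|\leq\zeta$. If in addition $x,y\in E_\nu$, then $\nabla\hat\psi(x,y)\in E_\nu\times E_\nu$.
\end{proposition}

\begin{proof}
A displacement of length at most $9\sqrt m\,\eta=\omega/(2\sqrt m)$ changes $\sqrt m\|s\|-\omega\tau$ by at most $(\sqrt2+\omega)\omega/2<\omega$. So all points within this distance of $\cC_1$ lie in $\inte\cC$. By Lemma~\ref{l:lip} and antisymmetry, the elements of $\cM(x,y)$ have norm at most $6\sqrt{2m}\leq9\sqrt m$. The same bound then holds for $\cM_\eta(x,y)$. It follows that the saddle point $(x^+,y^+)$ in~\eqref{eq:envelope} lies in $\inte\cC\times\inte\cC$. By Lemma~\ref{l:lip} again,
\[
\hat\psi(x,y)\leq\psi(x,y^+)-\frac{\|y^+-y\|^2}{2\eta}\leq\psi(x,y)+18m\eta\leq\psi(x,y)+\zeta.
\]
The reverse estimate follows by antisymmetry.

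Now let $x,y\in E_\nu$, and let $(x^\circ,y^\circ)$ be the saddle point in~\eqref{eq:envelope} when $x'$ and $y'$ are restricted to $E_\nu$. The argument above, applied to the restriction of $\psi$, shows that $x^\circ,y^\circ\in\inte\cC$. If $x'\in E$ is close to $x^\circ$, then its orthogonal projection onto $E_\nu$ lies in $\cC$. By Lemma~\ref{l:hide}, passing to this projection does not increase $\psi(x',y^\circ)+\|x'-x\|^2/(2\eta)$. Thus $x^\circ$ is a local, hence global, minimiser of this convex function on $E$. The same reasoning applies to $y^\circ$. So $(x^+,y^+)=(x^\circ,y^\circ)\in E_\nu\times E_\nu$, which gives the last claim.
\end{proof}

We can now prove the lower bound.

\begin{theorem}\label{th:lower}
There is an absolute constant $c>0$ with the following property. Let $G,R>0$, $\kappa\in[2^{30},+\infty]$, $n,N,Q\geq1$ and $p=q\geq8N+2Q+2n+1$. For every $(N,Q)$-algorithm there is an instance in $\mathfrak P(G,R,\kappa)$, with $f_i$ and $g_i$ indicator functions, that has a saddle point and on which the output $\bz$ satisfies
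\[
\Gap(\bz)\geq\frac1n\cG(\bz;\bz^*,0)\geq c\,GR\min\Bigl\{\frac1{\sqrt N},\frac{\kappa^{3/4}}N\Bigr\}.
\]
Here $\bz^*$ consists of $n$ copies of an arbitrary saddle point.
\end{theorem}

\begin{proof}
Let $k$ be the largest power of two with $k\leq\min\{N^{1/3},2^{-15}\sqrt\kappa\}$, and let $m:=\lceil(N+2)/k^3\rceil$. Then $N+2\leq T\leq4N$. After rescaling the variables and the functions, we may assume that $G=9\sqrt m$ and $R=3\sqrt T$. Then $GR=27T/k^{3/2}\leq108N/k^{3/2}$, so it suffices to prove that $\frac1n\cG(\bz;\bz^*,0)\geq\frac14$.

\emph{The instance.} Given orthonormal vectors $\mathsf e,\mathsf a_1,\mathsf b_1,\dots,\mathsf a_T,\mathsf b_T$ in $\R^p$, define $\Gamma\colon\R^p\to E$ and $X\subseteq\R^p$ by
\[
\begin{gathered}
\Gamma x:=\bigl(m^{-1/2}+\sqrt T+\langle\mathsf e,x\rangle,\ (\langle\mathsf a_\nu,x\rangle)_\nu,\ (\langle\mathsf b_\nu,x\rangle)_\nu\bigr),\\
X:=\{x:\Gamma x\in\cC_1,\ \|x\|\leq2\sqrt T\}.
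\end{gathered}
\]
The condition $\Gamma x\in\cC_1$ reads $\|s(\Gamma x)\|\leq\omega(\sqrt T+\langle\mathsf e,x\rangle)$, and $\|s(\Gamma x)\|\leq\sqrt2\|x\|$. Hence
\[
\Ball(0,\omega\sqrt T/2)\subseteq X\times X\subseteq\Ball(0,R).
\]
The ratio of these radii is $6/\omega\leq2^{30}k^2\leq\kappa$. Every agent receives
\[
f_i=g_i=\iota_X,\qquad\phi_i(x,y):=\vartheta(x,y)\,\hat\psi(\Gamma x,\Gamma y),
\]
where $\vartheta$ is a smooth function equal to $1$ near $X\times X$. By Proposition~\ref{p:smooth}, this instance belongs to $\mathfrak P(G,R,\kappa)$. It has a saddle point because $X$ is compact and convex.

\emph{The oracle.} We may assume that exactly $N$ rounds are performed. For $\nu\leq N$, phase $\nu$ of the run ends when the arguments of round $\nu$ are submitted. Phase $N+1$ ends with the output. We fix $\mathsf e$ and $\mathsf a_1$ at the start, $\mathsf b_\nu$ and $\mathsf a_{\nu+1}$ at the end of phase $\nu\leq N$, and the remaining vectors at the end of phase $N+1$. Each new vector is chosen orthogonal to the previous ones, and to the $x$- and $y$-components of all points submitted or output so far. The dimension permits this. Thus $\Gamma$ maps all points of phase $\nu$ into $E_\nu$, and their images do not depend on later choices.

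A query to $(\phi_i,\nabla\phi_i)$ outside $X\times X$ is answered by zero. At the end of the run, we choose $\vartheta$ to vanish near these finitely many points. For a query in $X\times X$ during phase $\nu$, Proposition~\ref{p:smooth} shows that the true answer involves only vectors that are already fixed, and we return it.

It remains to answer the projections. Let $S:=\operatorname{span}\{\mathsf b_\nu-\mathsf a_\nu:\nu\leq T\}$, and let $S'$ be the orthogonal complement of $\R\mathsf e\oplus S$. The set $X$ is invariant under orthogonal transformations of $S$ and of $S'$. Hence the projection of $x$ onto $X$ is a combination of $\mathsf e$ and the components $x_S$, $x_{S'}$, with coefficients that depend only on $\langle\mathsf e,x\rangle$, $\|x_S\|$ and $\|x_{S'}\|$. For an argument of round $\nu$,
\[
x_S=\tfrac12\sum_{\nu'\leq\nu}\langle\mathsf b_{\nu'}-\mathsf a_{\nu'},x\rangle(\mathsf b_{\nu'}-\mathsf a_{\nu'})
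\]
is determined once $\mathsf b_\nu$ is fixed. So all answers agree with the final instance. Since $T\geq N+2$, the image under $\Gamma$ of each output component $x_i$, $y_i$ has $a_T=0$, and therefore $d\geq1$.

\emph{The gap.} If some output component lies outside $X$, the gap is infinite. So suppose that all of them lie in $X$. The point $\bar x:=-\sqrt T\mathsf e+\sum_\nu(\mathsf a_\nu+\mathsf b_\nu)$ belongs to $X$, with $d(\Gamma\bar x)=0$ and $\mu(\Gamma\bar x)\leq\zeta$. Let $(x^*,y^*)$ be a saddle point and let $w\in\{\Gamma x^*,\Gamma y^*\}$. By antisymmetry, the saddle value is zero and $\hat\psi(w,\Gamma\bar x)\leq0$. Lemma~\ref{l:value} and Proposition~\ref{p:smooth} then give
\[
\sigma d(w)-\sigma^2+\mu(w)\leq12\zeta\qquad\text{for all }\sigma\in[0,1].
\]
Taking $\sigma=0$ and $\sigma=1/16$, we obtain $\mu(w)\leq12\zeta$ and $d(w)\leq1/8$. The same two results with $\sigma=1/2$ show that every output component $x$ satisfies
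\[
\hat\psi(\Gamma x,w)\geq\tfrac12-\tfrac18-\tfrac{25}{128}-45\zeta\geq\tfrac18.
\]
Hence $\phi_i(x_i,y^*)-\phi_i(x^*,y_i)=\hat\psi(\Gamma x_i,\Gamma y^*)+\hat\psi(\Gamma y_i,\Gamma x^*)\geq\frac14$ for every $i$.
\end{proof}

\begin{remark}
The agents in this instance are identical, so $(\bz^*,0)$ is a primal-dual solution in the sense of~\cite{ADTT}. Their domains have a common interior point, so the qualification condition used there holds as well. The difficulty comes neither from the network nor from large consensus multipliers.
\end{remark}

\section{A splitting algorithm that stays close to the domain}\label{sec:splitting}

In this section, $\cA$ and $\cB$ are maximally monotone, $\dom\cA\subseteq\Ball(0,3/2)$, and the range of $\cB$ lies in $\Ball(0,1)$. We fix $\eps\in(0,1/2]$ and $\beta\in(0,\eps/64]$, and write $\ell:=\log(1/\beta)$. An evaluation of a resolvent of $\cB$ is called \emph{local} if its value lies within $\cO(\beta)$ of the value of the preceding resolvent of $\cA$. Our aim is to solve $0\in\cA z+\cB z$ approximately while evaluating resolvents of $\cB$ only locally.

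\subsection{Computing one proximal point}

We first record two properties of the Halpern iteration.

\begin{lemma}\label{l:halpern}
Let $T$ be nonexpansive with a fixed point $s^\star$, and let $s_{i+1}:=\frac1{i+2}s_0+\frac{i+1}{i+2}Ts_i$. Then $\|s_i-s^\star\|\leq\|s_0-s^\star\|$ and
\[
\|s_i-Ts_i\|\leq\min\Bigl\{\|s_0-Ts_0\|,\ \frac{2\|s_0-s^\star\|}{i+1}\Bigr\}.
\]
\end{lemma}

\begin{proof}
The first claim follows by induction, and the bound $2\|s_0-s^\star\|/(i+1)$ is Lieder's theorem~\cite{Lie}. Let $\Delta:=\|s_0-Ts_0\|$. By induction, $\|s_i-s_0\|\leq i\Delta/2$ and $\|Ts_i-s_0\|\leq(i+2)\Delta/2$. The identity
\[
s_{i+1}-s_i=\tfrac i{i+1}(Ts_i-Ts_{i-1})+\tfrac1{(i+1)(i+2)}(Ts_i-s_0)
\]
then gives $\|s_{i+1}-s_i\|\leq\Delta/2$, again by induction. Finally, $\|Ts_i-s_{i+1}\|=\|Ts_i-s_0\|/(i+2)\leq\Delta/2$.
\end{proof}

Given $\lambda\geq\beta$ and a point $v$, we wish to compute $z^\star:=J_{\lambda(\cA_\beta+\cB)}v$. Put $a^\star:=\cA_\beta z^\star$ and $\cB':=\cB+(\Id-v)/\lambda$. For $\gamma>0$, the Douglas--Rachford operator $T_\gamma$ is defined by
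\begin{equation}\label{eq:DR}
a:=\cA_{\beta+\gamma}s,\qquad x:=s-\gamma a,\qquad y:=J_{\gamma\cB'}(x-\gamma a),\qquad T_\gamma s:=y+\gamma a.
\end{equation}
One evaluation of $T_\gamma$ costs one resolvent of $\cA$ and one of $\cB$. We have $x=J_{\gamma\cA_\beta}s$, $a=\cA_\beta x$ and $s-T_\gamma s=x-y$. The value of the resolvent of $\cA$ is $x-\beta a$. The maps sending $s$ to $x$, $\gamma a$, $y$ and $T_\gamma s$ are nonexpansive. At $s^\star_\gamma:=z^\star+\gamma a^\star$ they take the values $z^\star$, $\gamma a^\star$, $z^\star$ and $s_\gamma^\star$.

With a large stepsize, $y$ can be far from $\dom\cA$. Algorithm~\ref{alg} prevents this by doubling the stepsize only when the residual is small.

\begin{algorithm}[ht]
\caption{Douglas--Rachford splitting with stepsize continuation}\label{alg}
Choose a guess $\hat z$ for $z^\star$ and a tolerance $\xi\in(0,\beta]$\;
Let $\bar\gamma$ be the largest of $\beta,2\beta,4\beta,\dots$ that does not exceed $\sqrt{\lambda\beta}$\;
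$\rhd$ \textbf{Step 1} (Start). For $\gamma=\beta,2\beta,4\beta,\dots$, compute $(x,a)$ from $s=\hat z$ by~\eqref{eq:DR}, until $\|a\|\leq126$\;
$\rhd$ \textbf{Step 2} (Continuation). For $\gamma=\beta,2\beta,\dots,\bar\gamma$, run the Halpern iteration for $T_\gamma$ from $s_0=x+\gamma a$ until $\|s_i-T_\gamma s_i\|\leq\beta$, and replace $(x,a)$ by the pair computed from this $s_i$\;
$\rhd$ \textbf{Step 3} (Contraction). Starting from the last $s_i$, apply $T_{\bar\gamma}$ a total of $\lceil C_0\sqrt{\lambda/\beta}\log(2\lambda/\xi)\rceil$ times, and return the point $x$ computed from the result\;
\end{algorithm}

\begin{lemma}\label{l:inner}
Let $e:=\|\hat z-z^\star\|$, and suppose that $e\leq20\lambda$ and $\|v-z^\star\|\leq20\lambda$. For a suitable absolute constant $C_0$, Algorithm~\ref{alg} returns a point within $\xi$ of $z^\star$ after
\[
\cO\bigl((e/\beta+\sqrt{\lambda/\beta})\log(2\lambda/\xi)\bigr)
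\]
resolvent evaluations. All stepsizes are $\cO(e+\sqrt{\lambda\beta})$, and all evaluations for $\cB$ are local.
\end{lemma}

\begin{proof}
Note that $\|a^\star\|\leq21$. In Step~1, nonexpansiveness gives $\|x-z^\star\|\leq e+21\gamma$ and $\|a\|\leq42+e/\gamma$. So $\|a\|\leq63$ once $\gamma\geq e$. The step therefore ends after $\cO(\log(2\lambda/\beta))$ evaluations, with $\|x-z^\star\|=\cO(e+\beta)$.

For a fixed pair $(x,a)\in\gra\cA_\beta$, the residual of $T_\gamma$ at $x+\gamma a$ equals $\gamma\|(\cB'+a)_\gamma x\|$. At the start of Step~2 it is thus at most $\beta(\|a\|+1+\|x-v\|/\lambda)=\cO(\beta)$. It at most doubles when $\gamma$ is doubled, so every later stage starts with residual at most $2\beta$. In Step~3 the residual is nonincreasing. Together with Lemma~\ref{l:halpern}, this gives
\begin{equation}\label{eq:res}
\|x-y\|=\cO(\beta)\qquad\text{throughout Steps 2 and 3}.
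\end{equation}
Comparing the inclusions $(x-y)/\gamma-a\in\cB'y$ and $-a^\star\in\cB'z^\star$, we obtain
\begin{equation}\label{eq:abound}
\|a-a^\star\|\leq2+\|s-s_\gamma^\star\|/\lambda+\|x-y\|/\gamma.
\end{equation}
Let $D_\gamma:=\|s_0-s^\star_\gamma\|$ at the start of stage $\gamma$. Lemma~\ref{l:halpern} and~\eqref{eq:abound}, applied at the end of that stage, give
\[
D_{2\gamma}\leq D_\gamma+\gamma\|a-a^\star\|\leq(1+\gamma/\lambda)D_\gamma+3\gamma.
\]
The stepsizes of the stages sum to at most $2\lambda$, and $D_\beta=\cO(e+\beta)$. Hence $D_\gamma=\cO(e+\gamma)=\cO(\lambda)$. By~\eqref{eq:res} and~\eqref{eq:abound}, $\|a\|=\cO(1)$ in Steps~2 and~3. Thus $\|y-(x-\beta a)\|=\cO(\beta)$, which is locality. By Lemma~\ref{l:halpern}, stage $\gamma$ takes $\cO((e+\gamma)/\beta)$ iterations. Summing over the stages gives the stated bound for Step~2.

For Step~3, let $\gamma=\bar\gamma$. The point $T_\gamma s$ is the midpoint of $s$ and the image of $s$ under the two reflected resolvents. Since $\cA_\beta$ is $\beta$-cocoercive, the first reflection decreases the squared distance to the corresponding image of $s^\star_\gamma$ by at least $4\gamma\beta\|a-a^\star\|^2$. Since $\cB'$ is $(1/\lambda)$-strongly monotone, the second decreases it by at least $4(\gamma/\lambda)\|y-z^\star\|^2$. Using $\beta\geq\gamma^2/\lambda$, we get (cf.~\cite{Gis})
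\begin{align*}
\|T_\gamma s-s_\gamma^\star\|^2&\leq\|s-s_\gamma^\star\|^2-\frac{2\gamma}\lambda\bigl(\gamma^2\|a-a^\star\|^2+\|y-z^\star\|^2\bigr)\\
&\leq\|s-s_\gamma^\star\|^2-\frac\gamma\lambda\|T_\gamma s-s_\gamma^\star\|^2.
\end{align*}
As $\bar\gamma/\lambda\geq\frac12\sqrt{\beta/\lambda}$ and $D_{\bar\gamma}=\cO(\lambda)$, a large enough $C_0$ ensures that $\|x-z^\star\|\leq\xi$.
\end{proof}

\subsection{Complexity analysis}

We now call Algorithm~\ref{alg} inside an anchored proximal point iteration. The guesses are obtained by extrapolation, and the estimate~\eqref{eq:errors} of their errors is a variant of the one in~\cite{ZWZ}.

\begin{proposition}\label{p:outer}
With $\cO(\eps^{-1/4}\beta^{-3/4}\ell^2)$ resolvent evaluations, one can compute $(c,a)\in\gra\cA$ such that
\[
\|c-z\|=\cO(\beta)\quad\text{and}\quad\|a+b\|=\cO(\eps)\qquad\text{for some }(z,b)\in\gra\cB.
\]
All stepsizes are $\cO(1)$, and all evaluations for $\cB$ are local.
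\end{proposition}

\begin{proof}
Let $\cM:=\cA_\beta+\cB$, $\theta:=\sqrt{\beta/\eps}\leq1/8$ and $\lambda_j:=\theta(1+\theta)^j$. Let $H$ be the first integer with $(1+\theta)^H\geq1/\eps$, so that $H=\cO(\ell/\theta)$. Put $z_0:=(1-\beta)J_\cA(0)$. Then $\cA_\beta z_0=-J_\cA(0)$, so there is an $r_0\in\cM z_0$ with $\|r_0\|\leq5/2$. We first study the exact iteration
\[
z_{j+1}:=J_{\lambda_{j+1}\cM}\bigl((1-2\theta)z_j\bigr),\qquad r_{j+1}:=\frac{(1-2\theta)z_j-z_{j+1}}{\lambda_{j+1}}\in\cM z_{j+1}.
\]
Its displacement is $d_j:=z_{j+1}-z_j=-2\theta z_j-\lambda_{j+1}r_{j+1}$. Define the predicted displacement $\hat d_j:=-2\theta z_j-\lambda_{j+1}r_j$ and its error $e_j:=\|\hat d_j-d_j\|$. Monotonicity of $\cM$ gives $\langle\hat d_j-d_j,d_j\rangle\geq0$. This and a direct substitution yield
\begin{equation}\label{eq:outer}
\|d_j\|^2+e_j^2\leq\|\hat d_j\|^2,\qquad\hat d_{j+1}=(1-\theta)d_j+2\theta^2z_j.
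\end{equation}

We claim that $\|z_j\|\leq2$ and $\|\hat d_j\|\leq8\theta$. This holds for $j=0$. If it holds for $j$, then $\|d_j\|\leq8\theta$, and so $\lambda_{j+1}\|r_{j+1}\|\leq12\theta$. Hence $\|\cA_\beta z_{j+1}\|\leq13$ and $\|z_{j+1}\|\leq3/2+13\beta\leq2$. Also $\|\hat d_{j+1}\|\leq8\theta(1-\theta)+4\theta^2\leq8\theta$, which proves the claim. In particular, $\|r_H\|\leq12\eps$.

By~\eqref{eq:outer} and convexity of the squared norm, $\|\hat d_{j+1}\|^2\leq\|\hat d_j\|^2-e_j^2+16\theta^3$. Summing and applying the Cauchy--Schwarz inequality, we get
\begin{equation}\label{eq:errors}
\sum_{j<H}e_j\leq\sqrt{H(64\theta^2+16\theta^3H)}=\cO(\ell\sqrt\theta).
\end{equation}

We now compute points $\tilde z_j$ with $\|\tilde z_j-z_j\|\leq(j+1)\xi$, where $\xi:=\eps\beta/(H+1)$. Start from $\tilde z_0=z_0$. Given $\tilde z_j$, run Algorithm~\ref{alg} with $\lambda=\lambda_{j+1}$, $v=(1-2\theta)\tilde z_j$, tolerance $\xi/2$ and guess
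\[
\hat z=\tilde z_j+(1-\theta)(\tilde z_j-\tilde z_{j-1})+2\theta^2\tilde z_{j-1},
\]
or $\hat z=\tilde z_0$ if $j=0$. Its target $z^\star$ lies within $(j+1)\xi\leq\beta$ of $z_{j+1}$. So $\|v-z^\star\|\leq12\theta+2\beta$. By~\eqref{eq:outer}, the guess has error $e\leq e_j+4\beta$ for $j\geq1$, and $e\leq8\theta+4\beta$ for all $j$. Since $\beta\leq\theta\leq\lambda$, Lemma~\ref{l:inner} applies, and its output is the required $\tilde z_{j+1}$. The stepsizes are $\cO(1)$ because $\lambda_H\leq2\theta/\eps$. By~\eqref{eq:errors}, the total number of evaluations is
\[
\ell\cdot\cO\Bigl(H+\frac{\ell\sqrt\theta}\beta+\sum_{j\leq H}\sqrt{\frac{\lambda_j}\beta}\Bigr)
=\cO\Bigl(\frac{\ell^2\sqrt\theta}\beta+\frac\ell{\sqrt{\theta\eps\beta}}\Bigr)=\cO(\eps^{-1/4}\beta^{-3/4}\ell^2).
\]
Finally, take $c:=J_{\beta\cA}\tilde z_H$, $a:=\cA_\beta\tilde z_H$, $z:=z_H$ and $b:=r_H-\cA_\beta z_H$. Since $\|\tilde z_H-z_H\|\leq\eps\beta$, we have $\|c-z\|\leq14\beta$ and $\|a+b\|\leq13\eps$.
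\end{proof}

In our application the resolvents can only be approximated. Polynomially small errors turn out to be harmless.

\begin{lemma}\label{l:inexact}
Multiply the thresholds of the two stopping tests in Algorithm~\ref{alg} by $3/4$. For every sufficiently large absolute constant $C$, Proposition~\ref{p:outer} remains valid when each resolvent is evaluated with error at most $\beta^C$, except that the pair $(c,a)$ is obtained up to an error $\cO(\beta^{C-1})$. The constants in that proposition do not depend on $C$.
\end{lemma}

\begin{proof}
The proof of Lemma~\ref{l:inner} is unaffected if a test may have either outcome when the tested norm lies between half of the original threshold and that threshold. Compare an inexact call of Algorithm~\ref{alg} with the exact call that has the same input and the same test outcomes. Such a call makes $\beta^{-\cO(1)}$ steps, each of which is nonexpansive in the maximum of the norms of the current point and the anchor. It also makes $\cO(\ell)$ changes of stepsize $s\mapsto s+\gamma a$, each of which is $2$-Lipschitz. By induction along the call, corresponding quantities in the two calls differ by at most $\beta^{C-\cO(1)}$. For large $C$, every test outcome is therefore admissible for the exact call, locality is preserved, and the two outputs differ by at most $\xi/2$. The point $\tilde z_0$ is within $\xi$ of $z_0$. So the bound $\|\tilde z_j-z_j\|\leq(j+1)\xi$ persists, and the rest of the proof is unchanged.
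\end{proof}

\section{A nearly optimal distributed algorithm for min-max problems}\label{sec:distributed}

Consider an instance in $\mathfrak P(G,R,\kappa)$, rescaled so that $\sqrt nR=\sqrt nG=1$. Then $\dom h\subseteq\Ball(0,1)$ and $\|B\|\leq1$ on $\dom h$. Moreover, $\Gap(\bz)/(GR)$ is the supremum of $\cG(\bz;\tilde\bz,\tilde\bu)$ over the \emph{reference points} $\tilde w=(\tilde\bz,\tilde\bu)$ with $\tilde\bz\in\ker K\cap\dom h$ and $\|\tilde\bu\|\leq1$. For $w=(\bz,\bu)$, define
\[
\cA^0w:=\partial h(\bz)\times N_{\Ball(0,1)}(\bu),\qquad Sw:=(K^*\bu,-K\bz),\qquad\cA:=\cA^0+S.
\]
The operator $\cA$ is maximally monotone, with domain in $\Ball(0,3/2)$. A resolvent of $\cA^0$ costs one proximal round and one global scalar sum, which is used to project $\bu$.

\begin{lemma}\label{l:gap}
Let $w=(\bz,\bu)$, $a\in\cA w$ and $\bz'\in\dom h$. For every reference point $\tilde w$,
\[
\cG(\bz;\tilde\bz,\tilde\bu)\leq\langle a+(B\bz',0),w-\tilde w\rangle+3\|\bz-\bz'\|.
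\]
\end{lemma}

\begin{proof}
The subgradient inequality and $K\tilde\bz=0$ give $\langle a,w-\tilde w\rangle\geq h(\bz)-h(\tilde\bz)+\langle K\bz,\tilde\bu\rangle$. Convexity-concavity gives $\langle B\bz',\bz'-\tilde\bz\rangle\geq\phi(\bx',\tilde\by)-\phi(\tilde\bx,\by')$. Add these inequalities, and use that $\|B\bz'\|\leq1$ and that $\phi$ is $1$-Lipschitz on $\dom h$.
\end{proof}

Our last result shows that Theorem~\ref{th:lower} is sharp, up to logarithmic factors, for each fixed $n$.

\begin{theorem}\label{th:upper}
Let $G,R>0$, $\kappa\in[1,+\infty]$ and $\eps\in(0,1/2]$ be given. There is a deterministic algorithm that, on every instance in $\mathfrak P(G,R,\kappa)$, outputs $\bz$ with $\Gap(\bz)\leq\eps GR$ after
\[
\cO\Bigl(\min\Bigl\{\frac1{\eps^2},\ \frac{n^{3/8}\kappa^{3/4}}\eps\log^3\frac{n\kappa}\eps\Bigr\}\Bigr)
\]
proximal rounds. The same bound holds for the numbers of products with $K$ and $K^*$ and of global scalar sums. Each $\nabla\phi_i$ is evaluated only on $Z_i$, and the number of these evaluations is bounded in terms of $n$, $\kappa$ and $\eps$ alone.
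\end{theorem}

\begin{proof}
It suffices to achieve $\cG=\cO(\eps)$ at all reference points, with each of the two bounds separately.

For the first bound, start from $w^0=0$ and iterate $w^{j+1}:=J_{\eps\cA^0}\bigl(w^j-\eps Sw^j-\eps(B\bz^j,0)\bigr)$. With $\Delta:=w^{j+1}-w^j$, we have $-\Delta/\eps+S\Delta-(B\bz^j,0)\in\cA w^{j+1}$. Lemma~\ref{l:gap} with $\bz'=\bz^j$ gives
\[
\cG(\bz^{j+1};\tilde\bz,\tilde\bu)\leq\frac{\|w^j-\tilde w\|^2-\|w^{j+1}-\tilde w\|^2}{2\eps}-\frac{\|\Delta\|^2}{2\eps}+6\|\Delta\|.
\]
The last two terms sum to at most $18\eps$. By convexity, the average of the first $\lceil\eps^{-2}\rceil$ new iterates has $\cG=\cO(\eps)$.

For the second bound, let $\kappa<+\infty$ and $\rho:=\eps/(2\sqrt n\kappa)$. Since $Z_i$ is convex and contains $\Ball(0,1/(\sqrt n\kappa))$, the open set $U_i:=(1-\eps)^{-1}\inte Z_i$ contains $Z_i+\Ball(0,\rho)$. On $U_i$, the map $z\mapsto(\nabla_x\phi_i,-\nabla_y\phi_i)((1-\eps)z)$ is monotone, continuous and bounded by $1/\sqrt n$. Let $\cB_i$ be a maximally monotone extension with the same bound. By continuity, $\cB_i$ coincides with that map on the open set $U_i$. We apply Proposition~\ref{p:outer} and Lemma~\ref{l:inexact} to $\cA$ and
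\[
\cB(\bz,\bu):=\cB_1z_1\times\dots\times\cB_nz_n\times\{0\},
\]
with $\beta:=c_0\rho$. The absolute constant $c_0$ is chosen so small that $\beta\leq\eps/64$, and that the $\cO(\beta)$ distances in those results are at most $\rho/2$. We must explain how to evaluate the resolvents with error $\beta^C$.

The point $J_{\gamma\cA}s$ is the zero of $\gamma\cA^0+(\Id+\gamma S-s)$. The second summand is $1$-strongly monotone and $(1+\gamma)$-Lipschitz, and $\gamma=\cO(1)$. So the forward-backward iteration with stepsize $(1+\gamma)^{-2}$ contracts by an absolute factor. Started from $0$, it reaches the required accuracy in $\cO(\ell)$ steps, each of which uses one resolvent of $\cA^0$ and one product with $S$. Its last step also provides a pair in $\gra\cA$ within $\cO(\beta^C/\gamma)$ of $(J_{\gamma\cA}s,\cA_\gamma s)$.

A local evaluation of $J_{\gamma\cB}s$ splits across the agents. The component of agent $i$ is the zero of $\Id+\gamma\cB_i-s_i$, and it lies in a ball of radius $\rho$ about a known point of $Z_i$. On that ball the operator is $1$-strongly monotone, is bounded by $\cO(1)$, and is computed from values of $\nabla\phi_i$ on $Z_i$. The projected iteration on the ball with stepsizes $1/t$ has squared error $\cO(1/t)$ after $t$ steps. Hence $\beta^{-\cO(1)}$ gradient evaluations suffice, with no proximal round and no communication.

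Each stopping test needs one global scalar sum. The total cost is thus $\cO(\eps^{-1/4}\beta^{-3/4}\ell^3)$, which is the second bound. The procedure ends with $w=(\bz,\bu)$ and $a\in\cA w$ such that, for some $\bz''$ with $\|\bz-\bz''\|\leq\rho$,
\[
\|a+(B\bz',0)\|=\cO(\eps),\qquad\text{where }\bz':=(1-\eps)\bz''\in\dom h.
\]
Since $\|\bz-\bz'\|=\cO(\eps)$, Lemma~\ref{l:gap} gives $\cG(\bz;\tilde\bz,\tilde\bu)=\cO(\eps)$.
\end{proof}

\begin{remark}\label{rem:compare}
The exponent $3/4$ depends on two features of Problem~\ref{problem}.
\begin{enumerate}[label=(\roman*)]
\item Suppose that the $\phi_i$ are convex-concave with $\|\nabla\phi_i\|\leq G$ on the whole space. Then locality is not needed, and Lemma~\ref{l:gap} holds for every $\bz'$. The proof above with $\cB=(B,0)$ and $\beta=\eps/64$ gives $\cO(\eps^{-1}\log^3(1/\eps))$ rounds for every $\kappa$.
\item Suppose that $n=1$, $G=R=1$, $\kappa<+\infty$, and that there is no variable $y$. The function $\phi_1((1-\eps)\,\cdot)$ on $U_1$ has a convex $1$-Lipschitz extension. Its Moreau envelope with parameter $\rho$ is within $\cO(\eps)$ of $\phi_1$ on $Z_1$ and has a $(1/\rho)$-Lipschitz gradient. At points of $Z_1$, this gradient can be computed to any accuracy without proximal rounds, as above. An accelerated method whose iterates stay in $Z_1$~\cite{Tse} then needs $\cO((\rho\eps)^{-1/2})=\cO(\sqrt\kappa/\eps)$ rounds. Apart from the factor $1-\eps$, this is the approach of~\cite{TJNO}.
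\end{enumerate}
For instance, when $\kappa=\eps^{-4/3}$ and $\eps$ is small, convex minimisation takes $\cO(\eps^{-5/3})$ rounds. By Theorem~\ref{th:lower}, deterministic algorithms for min-max problems need $\Omega(\eps^{-2})$ rounds in high dimension.
\end{remark}

\section{Concluding remarks}\label{sec:conclusion}

We have shown how far the proximal cost of~\cite{ADTT} can be made independent of the local Lipschitz moduli. For deterministic algorithms, bounded domains and gradients, a fixed number of agents and $\kappa\geq2^{30}$, the best dimension-free guarantee is~\eqref{eq:rate} up to logarithmic factors. We did not optimise the numerical constants.

Several questions remain open. The two bounds differ by the factor $n^{3/8}$ and by logarithms, and the lower bound does not cover randomised algorithms. Unlike DPRGL, our algorithm must know $G$, $R$, $\kappa$ and $\eps$. It also uses many gradient evaluations, so its role here is to establish sharpness. It would be useful to find a parameter-free method that is nearly optimal in proximal rounds and gradient evaluations at once, and to determine the optimal number of rounds when a bound on the Lipschitz modulus is imposed as well.

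\end{document}
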